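# A Jitter Threshold for the Region of Attraction of a Robot Arm Controlled over Multiple Communication Links

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study a planar two-joint arm under computed torque control, with four sensor-to-motor delays bounded by $T$, and ask how its region of attraction grows as $T\to0$. Suppose that the inner link has the larger inertia coefficient. If the delays vary arbitrarily, the radius of the region is of order exactly $T^{-1/2}$, and no positive $T$ gives global stability. If the means and jitters of the two delays leaving the elbow sensor satisfy explicit inequalities, the radius is at least of order $T^{-1}$. These inequalities can always be enforced by *adding* a constant delay to the elbow measurement. When the path from elbow sensor to shoulder motor is undelayed, the two regimes meet at a closed-form ratio of jitter to mean delay, about 37% for the benchmark arm.

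## I. INTRODUCTION

In a networked control system (NCS), a feedback linearizing controller cancels the plant nonlinearity too late. A benchmark for this effect is the two-joint arm of [1], [2]. Delavar, Tavassoli and Beheshti [1] raised its certified control cycle from 0.15 ms to 0.7915 ms. Their condition uses Lipschitz bounds on the cancellation error. Since the Coriolis terms are quadratic, these bounds hold only on bounded sets. This leaves a question: how fast does the set of recoverable states grow as the network gets faster, and which link decides it?

General bounds on delays and transmission intervals are given in [3], [4], and robustness to small delays is treated in [5]. For robots, sampling rates and computing delays are studied in [6], [7], and stability and regions of attraction under delayed feedback in [8], [9]. At speed $R$ the Lipschitz constant of the arm is of order $R^2$, so conditions based on it require $TR^2$ to be small. We know of no earlier result that passes this scale for computed torque, or proves it necessary.

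It is known that a delay can provide damping [10] or enlarge a basin of attraction [11], and that buffers can remove jitter [12]. The added delay used here removes no jitter and needs no time stamps.

In this work we prove the following for small $T$.

- Under explicit inequalities on two of the four delays, it suffices that $TR$ be small (Theorem 1).
- If the inner link has the larger inertia coefficient and the jitter in the elbow loop exceeds a threshold, there are non-convergent solutions of size $T^{-1/2}$ (Theorem 2). For such arms, no analysis that uses only upper bounds on the delays can pass that scale.

The late centrifugal compensation acts as a friction in the elbow. It is positive when the arm is stretched, negative when it is folded, and positive on average unless jitter shifts the balance. We use classical averaging [13] and a Liénard change of variables. Averaging alone does not prove Theorem 1, because the elbow can stop and reverse where the friction is large and negative.

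*Notation*: The mean of a $2\pi$-periodic function of $q_2$ is $\langle\cdot\rangle$, and $s_+=\max(s,0)$. The supremum norm of a continuous initial function on $[-T,0]$ is $\|x_0\|$. Positive constants $c,C$, including those in $O(\cdot)$, may depend on the arm, the gains and the numbers $\nu_i,j_i$ below. They do not depend on $T$, $R$ or $\varepsilon$. Differential relations hold almost everywhere.

## II. NETWORK INDUCED DELAY

Let $q\in\mathbb R^2$ contain the shoulder and elbow angles, and write $\dot q=(u,v)$. The arm is

$$M(q_2)\ddot q+N(q_2,\dot q)+g(q)=\tau,\tag{1}$$

$$M=\begin{bmatrix}A+D+2h\cos q_2&D+h\cos q_2\\ D+h\cos q_2&D\end{bmatrix},\qquad N=h\sin q_2\begin{bmatrix}-v(2u+v)\\u^2\end{bmatrix}.$$

Here $A,D>0$ are the inertia coefficients of the inner and outer links, $0<h<\sqrt{AD}$, and $g$ is globally Lipschitz. We use the Euler–Lagrange form; the equations printed in [1] have the opposite sign on $N+g$ and omit the square on $u$.

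For a constant setpoint $q_d$, let $e=q-q_d$ and $x=(e,\dot q)$. The computed torque law is

$$\tau^0(x)=-M(\alpha\dot q+\beta e)+N+g,\qquad \alpha,\beta>0.$$

As in [1], $\tau_1$ is $\tau_1^0$ evaluated on shoulder data delayed by $d_1(t)$ and elbow data delayed by $d_3(t)$. For $\tau_2$ the corresponding delays are $d_2(t)$ and $d_4(t)$.

*Assumption 1:* The four delays are measurable with values in $[0,T]$. For $i=3,4$,

$$d_i=Tm_i+\dot\zeta_i,\qquad |m_i(t)-\nu_i|\le j_i,\qquad|\zeta_i(t)|\le T^2,$$

with $\zeta_i$ absolutely continuous. The means $\nu_i$ and jitters $j_i$ are fixed numbers with $0\le j_i\le\nu_i\le1-j_i$ and $\nu_4>0$. If $\nu_3=0$, we require $d_3=\zeta_3=0$.

*Remark 1:* The choice $\nu_i=j_i=1/2$ allows all delays in $[0,T]$, which is the delay model of [1]. The choice $j_i=0$ covers constant delays. Through $\zeta_i$ it also covers the sawtooth delay of periodic sampling.

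Let $\mathcal R(T)$ be the supremum of the numbers $r$ such that $\|x_0\|\le r$ implies $x(t)\to0$ for all delays allowed by Assumption 1.

## III. MAIN RESULTS

Put $B=\max(D,h)$, $\Delta=\det M=AD-h^2\cos^2q_2$, and

$$a=\frac{h(D+h\cos q_2)}{\Delta},\qquad b=\frac{h(A+D+2h\cos q_2)}{\Delta}>0.$$

Let $\kappa=\langle h^2\cos^2/\Delta\rangle$ and $\kappa_1=\langle h|\cos|/\Delta\rangle$. Pairing $q_2$ with $q_2+\pi$ gives

$$\langle a\cos\rangle=\kappa,\quad\langle b\cos\rangle=2\kappa,\quad\langle|a\cos|\rangle\le B\kappa_1,\quad\langle|b\cos|\rangle=(A+D)\kappa_1.\tag{2}$$

Elementary integration gives

$$\lambda:=\frac{\kappa}{\kappa_1}=\frac{\pi\left(\sqrt{AD}-\sqrt{AD-h^2}\right)}{2\arcsin\left(h/\sqrt{AD}\right)},$$

and $\lambda<h<(A+D)/2$.

*Assumption 2:* Either $\nu_3=0$ or $\lambda\nu_3>Bj_3$. In addition,

$$\lambda(2\nu_4-\nu_3)>(A+D)j_4+Bj_3.$$

This implies $j_4<\nu_4$. It places no restriction on $d_1,d_2$.

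In Lemmas 1, 2 and 4, Assumption 1 holds, and $x$ is a solution with $|x|\le R$ on $[-T,t^*)$. We suppose $T(1+R)\le\varepsilon$ with $\varepsilon$ sufficiently small. Let $\theta=0$ if $\nu_3=0$, and $\theta=1$ otherwise. Define

$$y=\sin q_2,\quad \mu=T[u^2+\theta(u+v)^2],\quad J=\mu|\dot y|,\quad H=J+T\mu v^2,$$

$$\varphi=(R+R^2)2^{-t/T},\qquad\mathcal E=\varepsilon R+\varepsilon J+T\mu v^2+\varphi.$$

Then $\mu\le C\varepsilon R$, $T\mu v^2\le\varepsilon\mu|v|$ and $\int_0^\infty\varphi\le2\varepsilon R$. Also $\varphi\le\varepsilon R$ for $t\ge1$.

*Lemma 1:* On $[0,t^*)$,

$$\begin{aligned}\dot u&=-\alpha u-\beta e_1+\dot y\,[d_3(hD/\Delta)v(2u+v)+d_4au^2]+O(\mathcal E),\\ \dot v&=-\alpha v-\beta e_2-\dot y\,[d_3av(2u+v)+d_4bu^2]+O(\mathcal E).\end{aligned}\tag{3}$$

In particular,

$$|\ddot q+\alpha\dot q+\beta e|\le C(H+\varepsilon R+\varphi).\tag{4}$$

*Proof:* Always $|\ddot q|\le C(R+R^2)$, so the term $\varphi$ covers $t\le T$. For $t>T$ let

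$$Z(t)=\operatorname*{ess\,sup}_{0\le s\le t}2^{-(t-s)/T}|\ddot q(s)|.$$

Then $|\dot q(s)-\dot q(t)|\le2T\,2^{(t-s)/T}Z(t)$ for $0\le s\le t$. Apart from its dependence on $\sin q_2$ through $N$, the law $\tau^0$ has Lipschitz constant $O(1+R)$. Hence, at a time $s\in(T,t]$,

$$M(\ddot q+\alpha\dot q+\beta e)=h\begin{bmatrix}v(2u+v)\,[y(s)-y(s-d_3)]\\-u^2\,[y(s)-y(s-d_4)]\end{bmatrix}+O\big(\varepsilon R+\varepsilon Z(s)\big).\tag{5}$$

Put $n=(t-s)/T$. Since $|\ddot y|\le|\dot v|+v^2$, for $s'\in[s-T,s]$ we have

$$|\dot y(s')-\dot y(t)|\le(n+1)Tv(t)^2+CT2^nZ(t).$$

In the vector in (5), replace the velocities by their values at $t$, and replace $y(s)-y(s-d_i)$ by $d_i(s)\dot y(t)$. The resulting error is

$$O\big((n+1)T\mu(t)v(t)^2+\varepsilon^22^nZ(t)\big).$$

Thus $|\ddot q(s)|\le C[R+(n+1)H(t)+\varepsilon2^nZ(t)]$. Multiply by $2^{-n}$ and include the times $s\le T$. This gives $Z\le C(R+H+\varphi+\varepsilon Z)$, so $Z\le C(R+H+\varphi)$. Taking $s=t$ and inverting $M$ proves (3). □

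From here through Lemma 4, let Assumption 2 hold. We change the elbow velocity twice. First put

$$w=v+\dot y\,[\zeta_3av(2u+v)+\zeta_4bu^2]=v\,(1+O(\varepsilon^2)).$$

Thus $w$ and $v$ have the same sign. Differentiating the factors that multiply $\zeta_i$ produces $O(\varepsilon^2|\ddot q|+T\mu v^2)$. Therefore

$$\dot w=-\alpha v-\beta e_2-\Gamma\dot y+O(\mathcal E),\qquad\Gamma=T[m_3av(2u+v)+m_4bu^2].\tag{6}$$

Define $\gamma(q_2,\dot q)=T[\gamma_1u^2+\gamma_2(u+v)^2]$, where

$$\gamma_1=(\nu_4b-\nu_3a)\cos-j_4|b\cos|-j_3|a\cos|,\qquad\gamma_2=\nu_3a\cos-j_3|a\cos|.$$

Since $v(2u+v)=(u+v)^2-u^2$, (2) and Assumption 2 give

$$\Gamma\cos q_2\ge\gamma,\qquad\langle\gamma\rangle\ge c\mu,\qquad|\gamma|\le C\mu|\cos q_2|,\qquad|\Gamma|\le C\mu.\tag{7}$$

The mean is taken at fixed $\dot q$.

Next let $\chi$ be the zero-mean primitive of $\gamma-\langle\gamma\rangle$ in $q_2$, and put $z=w+\chi$. Then $\dot\chi=(\gamma-\langle\gamma\rangle)v+O(\varepsilon|\ddot q|)$. The errors of size $\varepsilon\mu|v|$ are absorbed by $\langle\gamma\rangle v$, and we obtain

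$$\dot z=-\Lambda(t)v-\beta e_2+p,\qquad|z-v|\le C\varepsilon R,\tag{8}$$

with $\alpha\le\Lambda\le\alpha+C\mu$ and $|p|\le C(\varepsilon R+\varphi)$.

*Lemma 2:* The elbow error $\rho=|e_2|+|v|$ satisfies $\rho(t)\le C(\rho(0)+\varepsilon R)$. If $t^*=\infty$, then $\limsup\rho\le C\varepsilon R$.

*Proof:* Take $\xi=C\varepsilon R$ so large that $|z-v|\le\xi$, $\int_0^1|p|\le\xi$, and $|p|\le\beta\xi$ for $t\ge1$. By (8), the derivative of $(|z|-\xi)_+$ is at most $\beta|e_2|+|p|$. Gronwall's inequality gives the bound for $t\le1$.

A *run* is a maximal subinterval of $[1,t^*)$ on which $v\ne0$. Consider a run with $v>0$ starting at $t_0$; the other sign is symmetric. With $\hat e=e_2-\xi$ we have $\dot z\le-\alpha v-\beta\hat e$. Put $s=(z-\xi)_+$, so that $s\le v\le z+\xi$. Then

$$\begin{aligned}\tfrac{d}{dt}(s^2+\beta\hat e^2)&\le-2\alpha sv&&\text{while }\hat e\le0,\\ \tfrac{d}{dt}\big((z+\xi)^2+\beta\hat e^2\big)&\le0&&\text{while }\hat e\ge0.\end{aligned}\tag{9}$$

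Hence $\rho\le C(\rho(t_0)+\xi)$ along the run.

Suppose the run starts from rest. Then $s(t_0)=0$. Also $\hat e(t_0)\le0$, after enlarging $\xi$, because otherwise (6) prevents $w$ from becoming positive. If the run reaches $\hat e=0$ with $s=s_1$, then $s^2\ge s_1^2-\beta\hat e^2$ at all its earlier times. So (9) gives

$$\beta\hat e(t_0)^2-s_1^2\ge2\alpha\int_{-s_1/\sqrt\beta}^0\sqrt{s_1^2-\beta\hat e^2}\,d\hat e=\frac{\pi\alpha}{2\sqrt\beta}s_1^2.$$

Afterwards $\sqrt\beta\,\hat e\le s_1+2\xi$. In every case, along the run,

$$e_2\le k|e_2(t_0)|+C\xi,\qquad k=\left(1+\frac{\pi\alpha}{2\sqrt\beta}\right)^{-1/2}<1.\tag{10}$$

Now $|e_2|$ increases only on runs with $e_2v>0$, and only a run starting at $t=1$ can fail to start from rest. Taking suprema in (10) bounds $e_2$, and hence $\rho$.

Let $t^*=\infty$. If $e_2$ converges, then $v\to0$ because $\dot v$ is bounded. Boundedness of $z$ in (8) then forces $|\lim e_2|\le\xi$. Otherwise the upper and lower limits of $e_2$ are approached on increasing and decreasing runs, respectively, which start from rest at arbitrarily late times. Then (10) gives $\limsup|e_2|\le k\limsup|e_2|+C\xi$, and the bound along runs controls $v$. □

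We must also bound the total impulse that the elbow friction passes to the shoulder. The next lemma, which is independent of the arm, shows that reversals require a definite outside impulse.

*Lemma 3:* On a compact interval, let $q_2$ be $C^1$ and $y=\sin q_2$. Let $w$ be absolutely continuous, with $\operatorname{sgn}w=\operatorname{sgn}\dot q_2$ and

$$\dot w=-G\dot y+F,\qquad0<G_-\le G(t)\le G_+.$$

Put $V_\pm=\int_{\{\pm\dot q_2>0\}}|\dot y|$. If $\int|F|<G_-^2/(G_-+G_+)$, then $\min(V_+,V_-)\le5$.

*Proof:* We have

$$\tfrac{d}{dt}|w|=-G\operatorname{sgn}(\cos q_2)|\dot y|+F\operatorname{sgn}w.\tag{11}$$

A *visit* is a maximal interval $W$ on which $\cos q_2\ne0$. On a visit, $y$ is a monotone function of $q_2$. Let $p_W=\int_W|F|/G_-$ and $p_0=\int|F|/G_-<1/2$.

If $\cos q_2<0$ on $W$, then by (11) the variation of $y$ up to the last zero of $w$ is at most $p_W$. If $\cos q_2>0$, the same holds after the first zero. So each visit consists of a monotone piece and a piece of variation at most $p_W$. There are three kinds of visits.

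- A visit containing an end of the interval has variation at most $2+p_W$.
- A *return* starts and ends at the same zero of the cosine. Its variation is at most $2p_W$.
- A *crossing* joins adjacent zeros. Its variation against its direction is at most $p_W$.

Suppose two successive crossings have opposite directions. They then cross the same zone. Let the first end at $t_1$ and the second start at $t_2$, so that $w(t_1)w(t_2)\le0$. By (11), $|w(t_1)|\ge G_-(2-p_0)$ if the cosine is negative in that zone. If it is positive, the same bound holds for $|w(t_2)|$.

The only visits between $t_1$ and $t_2$ are returns, so $|w(t_1)-w(t_2)|\le(2G_++G_-)p_0$. This contradicts $p_0<G_-/(G_-+G_+)$. All crossings therefore have one direction, and the variation against it is at most $4+2p_0$. □

*Lemma 4:* On every interval $I\subset[0,t^*)$ of length at most one,

$$\int_IH\le C\Big(\sup_I\rho+\varepsilon R\Big).$$

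*Proof:* Write (6) as $\dot w=-\Gamma\dot y+F$. Cut $I$ into consecutive blocks with $\int|\dot y|=V$, followed by a remainder with smaller variation. Let $\mu_*$ be the maximum of $\mu$ on a block. Call the block *free* if

$$\int|F|<\delta\mu_*\quad\text{and}\quad\int|\ddot q|<\delta\sqrt{\mu_*/T}.$$

We claim that, for fixed small $\delta$ and large $V$, $|w|$ falls by at least $\mu_*$ across each free block $[t_1,t_2]$.

On such a block, $Tu^2$ and $\theta T(u+v)^2$ vary by $O(\delta\mu_*)$. If $v$ has a zero, then $|v|\le\delta\sqrt{\mu_*/T}$. In that case $Tu^2\ge\mu_*/3$ and

$$c\mu_*\le\Gamma=Tm_4bu^2+O(\delta\mu_*)\le C\mu_*,$$

so Lemma 3 applies. If $v$ has no zero, its conclusion is trivial. Assume $V_-\le5$, the other case being symmetric.

Any time at which $w<0$ is joined to a zero of $w$ by an interval of variation at most 5. Hence $w\ge-C\mu_*$. Also $q_2$ advances by at least $V-10$, since $\int|\cos q_2|\,dq_2=V-2V_-$. By (7),

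$$\int_{t_1}^{t_2}\Gamma\dot y\ge\int_{q_2(t_1)}^{q_2(t_2)}\gamma(s,\dot q(t_1))\,ds-C\mu_*(1+\delta V)\ge\mu_*(cV-C-C\delta V).$$

Thus $|w(t_2)|\le|w(t_1)|-\mu_*(cV-C-C\delta V)$, which proves the claim. Fix $\delta$ and $V$.

Since $\mu_*\le C\varepsilon\sqrt{\mu_*/T}$, a block that is not free has $\mu_*\le C\int(|F|+\varepsilon|\ddot q|)$. The change of $w$ across it obeys the same bound. Each block contributes at most $V\mu_*$ to $\int J$, and the remainder contributes at most $C\varepsilon R$. Summing the changes of $|w|$ gives

$$\int_IJ\le C\Big(\sup_I\rho+\varepsilon R+\varepsilon\int_IH+\int_IT\mu v^2\Big).\tag{12}$$

Finally, use the identity

$$v^2=2\dot y^2+\dot v\,y\cos q_2-\tfrac{d}{dt}(y\dot y).$$

Multiplying by $T\mu$, integrating by parts and using (4), we get

$$\int_IT\mu v^2\le2\varepsilon\int_IJ+C\varepsilon^2\Big(R+\int_I|\ddot q|\Big)\le C\varepsilon\Big(R+\int_IH\Big).$$

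Together with (12), this proves the lemma for small $\varepsilon$. □

*Theorem 1:* Under Assumptions 1 and 2, there are $c,K,T_0>0$ such that $T\le T_0$ and $\|x_0\|\le c/T$ imply

$$|x(t)|\le K\|x_0\|\quad(t\ge0),\qquad x(t)\to0.$$

In particular, $\mathcal R(T)\ge c/T$. Under Assumption 1 alone, the same holds with $c/\sqrt T$ in place of $c/T$.

*Proof:* By (4), $x$ solves an exponentially stable linear system with input $O(H+\varepsilon R+\varphi)$. Lemmas 2 and 4 bound the integral of this input over unit intervals. So, for some $C_1\ge1$,

$$|x(t)|\le C_1(\|x_0\|+\varepsilon R)\quad(t<t^*),$$

and $\limsup|x|\le C_1\varepsilon R$ if $t^*=\infty$.

Fix a sufficiently small $\varepsilon\le1/(4C_1)$, and put $K=2C_1$ and $R=K\|x_0\|$. For small $c$ and $T_0$ we have $T(1+R)\le\varepsilon$. Then $|x|\le3R/4$ for as long as $|x|\le R$, and hence for all time. Moreover, $|x|\le R/2$ eventually. Assumption 1 is invariant under time shifts, so the argument can be repeated with $R/2$, $R/4$, and so on. Thus $x\to0$.

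Without Assumption 2, require also $TR^2\le\varepsilon$. Then $H\le C\varepsilon R$ directly, and the same argument applies. □

*Remark 2:* If $\nu_3>0$, the order $1/T$ is optimal for a fixed overshoot bound $K$. Take $d_1=d_3=\nu_3T$ and a constant initial function with $u=0$, $v=r\ge1$, $\sin q_2=1$ and $|e|\le\pi$. The momentum $[M\dot q]_1$ has derivative $\tau_1-g_1=-hr^2+O(Kr)$ on $[0,\nu_3T]$. It can remain $O(Kr)$ only if $r\le CK/T$.

The next theorem shows what larger jitter does.

*Theorem 2:* Let Assumption 1 hold with $A>D$ and $(A+D)j_4>2\lambda\nu_4$. For all small $T$, there are admissible delays and a bounded solution with $\|x_0\|\le CT^{-1/2}$ that does not tend to zero. Consequently,

$$cT^{-1/2}\le\mathcal R(T)\le CT^{-1/2}.$$

*Proof:* *Step 1: Averaging.* Take $d_3=\nu_3T$ and $d_4(t)=Tm(q_2(t-T))$, where $m$ is smooth, $2\pi$-periodic, and satisfies $|m-\nu_4|\le j_4$. The method of steps turns this into an admissible function of time. The delays $d_1,d_2$ are arbitrary, and the initial function will be constant.

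Scale $x$ by $\sqrt T$, keeping the letters $e,u,v$. On bounded sets of scaled states, $\varepsilon=O(\sqrt T)$. Over bounded time intervals, the errors in (3) integrate to $O(\sqrt T)$, as does the error from replacing $q_2(t-T)$ by $q_2(t)$ in $m$.

The remaining delay terms have the form $vG(q_2,u,v)$, with $G$ periodic in $q_2$ and $v=\sqrt T\dot q_2$. Integration by parts replaces $G$ by its mean at a cost $O(\sqrt T)$. By Gronwall's inequality, solutions stay within $O(\sqrt T)$ of those of

$$\begin{aligned}\dot u&=-\alpha u-\beta e_1+Pu^2v,\\ \dot v&=-\alpha v-\beta e_2+v[Qu^2-\kappa\nu_3v(2u+v)],\end{aligned}\tag{13}$$

where $\dot e=(u,v)$, $P=\langle ma\cos\rangle$ and $Q=-\langle mb\cos\rangle$.

We switch between two modes. The *lock* mode is $m\equiv\nu_4$, for which the coefficients are $\kappa\nu_4$ and $-2\kappa\nu_4$. By (2) and the hypothesis, some other $m$ has $Q>0$. On the segment between these two functions there is one with $Q=0$. There $P>0$, because

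$$(A+D)P+DQ=(A-D)\langle mh^2\cos^2/\Delta\rangle>0.$$

Slightly further along the segment, both $P$ and $Q$ are positive. This is the *pump* mode, and from now on $P,Q$ denote its coefficients.

Let $\Sigma$ be the compact set defined by

$$|e_1|\le LU,\quad-\frac2U\le e_2\le-\frac1{2U},\quad\Big|e_2+\frac1{Pu}-\frac1U\Big|\le\frac1{10U},\quad0\le v\le1.$$

The constant $L$ is chosen in Step 3, and $U$ is then taken large. We show that (13) can be steered from each point of $\Sigma$ into the interior of $-\Sigma$.

*Step 2: Pumping.* In the pump mode, with $r=v/u$,

$$\frac{d}{dt}\Big(e_2+\frac1{Pu}\Big)=\frac{\alpha u+\beta e_1}{Pu^2},$$

$$\dot r=ru^2[Q-Pr-\kappa\nu_3r(2+r)]+\frac{\beta(re_1-e_2)}u.$$

Consider the times for which $t\le U^{-3/2}$ and $U/(4P)\le u\le U^2$. Then $e_1=O(U)$, the quantity $e_2+1/(Pu)$ changes by $O(U^{-5/2})$, and $e_2=O(1/U)$.

Choose $r_0>0$ so that the bracket is at least $Q/2$ on $[0,r_0]$. Until $r$ reaches $U^{-2}$ we have $v\le1$, and hence $e_2\le-1/(4U)$. After that the first term of $\dot r$ dominates. In both cases,

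$$\dot r\ge c(U^2r+U^{-3})\quad\text{while }r\le r_0.$$

So $v\ge0$ and $e_2$ increases, which keeps $u$ above $U/(4P)$. Also $\dot r<0$ at $r=2Q/P$.

Unless $u$ reaches $U^2$ first, $r$ enters $[r_0,2Q/P]$ within time $O(U^{-2}\log U)$ and stays there. Then $\dot u\ge cu^3$. In either case $u$ reaches $U^2$ within time $O(U^{-2}\log U)$. At that moment,

$$0<v\le CU^2,\qquad e_1=O(U),\qquad|Ue_2-1|\le\tfrac1{10}+o(1).$$

Use this value of $e_2$ to define $u_*=1/[P(e_2+1/U)]$, and switch to the lock mode.

*Step 3: Locking.* With $\sigma=2e_1+e_2$ and $S=2u+v$, the lock mode reads

$$\dot\sigma=S,\qquad\dot S=-(\alpha+\kappa\nu_3v^2)S-\beta\sigma,\qquad\dot v=-\Theta v-\beta e_2,$$

where $\Theta=\alpha+2\kappa\nu_4u^2+\kappa\nu_3vS$. The amplitude $E=(S^2+\beta\sigma^2)^{1/2}$ does not increase.

While $v>0$ we have $\dot u\ge-CU^2$. So for a time $1/U$, or until $v$ vanishes, $u\ge U^2/2$ and $\Theta\ge cU^4$. Hence $v$ reaches zero within time $O(U^{-4}\log U)$, and $e_2$ changes by $O(U^{-2})$. Restart the clock there. Now $S\ge U^2$ and $\sigma=O(U)$.

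Consider the times for which $E\ge u_*$, $|v|\le1$ and $0<e_2\le2/U$. The oscillator $(\sigma,S)$ has damping in $[\alpha,\alpha+\kappa\nu_3]$, so $E$ decays between two fixed exponential rates. Moreover $|\dot S|\le CE$ always, and $|\dot S|\ge cE$ when $|S|\le cE$. It follows that

$$\int_s^tS^2\ge cE(t)^2\min\{(t-s)^3,\,t-s\}.$$

Since $\Theta\ge cS^2-C$, for $t>0$ we get

$$0<-v(t)=\beta\int_0^te_2(s)\exp\Big(-\int_s^t\Theta\Big)ds\le CU^{-1}E(t)^{-2/3}.$$

By the exponential decay of $E$, the total change of $e_2$ is $O(U^{-5/3})$. The assumed bounds on $v$ and $e_2$ therefore persist until $E=u_*$, and the damping is $\alpha+o(1)$.

There are $\ell,c_0>0$, depending only on $\alpha,\beta$, such that each time interval of length $\ell$ contains a point with $S\le-c_0E$. If $\alpha^2<4\beta$, this holds because the phase rotates at a rate bounded below. If $\alpha^2\ge4\beta$, the Riccati equation for $S/\sigma$ shows that this ratio enters $[-\sqrt\beta,-c]$ in bounded time and stays there, with $\sigma>0$.

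Apply this from the time when $E=L_1U$, where $L_1$ is large in terms of $\alpha,\beta,P$ only. We obtain a time with $u<-u_*$. When $E=u_*$ we have $|u|<u_*$, so $u=-u_*$ at some time in between. There $|e_1|<LU$ with $L=L_1/\sqrt\beta$. By the definition of $u_*$, the state lies in the interior of $-\Sigma$. The elapsed time exceeds one when $U$ is large.

*Step 4: Repetition.* By compactness, finitely many switching signals steer all of $\Sigma$ into a compact subset of the interior of $-\Sigma$. Since (13) is odd, they also steer $-\Sigma$ into the interior of $\Sigma$. By Step 1, the delayed system does the same for small $T$, whatever its bounded past. A solution starting in $T^{-1/2}\Sigma$ can therefore be made to alternate forever between $T^{-1/2}\Sigma$ and its negative. The lower bound on $\mathcal R(T)$ comes from Theorem 1. □

When $d_3$ vanishes, the two conditions meet.

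*Corollary 1:* Let $A>D$ and $\nu_3=0$, and put $\eta^*=2\lambda/(A+D)$. As $T\to0$, the radius $\mathcal R(T)$ is at least of order $T^{-1}$ if $j_4/\nu_4<\eta^*$. It is of order exactly $T^{-1/2}$ if $j_4/\nu_4>\eta^*$. The threshold does not depend on the gains, gravity or the setpoint.

*Corollary 2:* Let the network delays be arbitrary in $[0,\bar d]$. Delay the elbow data by a further constant $n\bar d$, where $n$ is fixed and $(2n+1)\lambda>A+D+B$. Then the radius of attraction is at least $c/\bar d$ for small $\bar d$.

*Proof:* Take $T=(n+1)\bar d$, $\nu_3=\nu_4=(2n+1)/(2n+2)$ and $j_3=j_4=1/(2n+2)$. Assumptions 1 and 2 hold, so Theorem 1 applies. □

## IV. CASE STUDY

The arm of [1] has masses 1.5 kg and 0.8 kg, and link lengths 0.5 m and 0.4 m. This gives

$$A=0.575,\quad D=0.128,\quad h=B=0.16,\quad\lambda\approx0.1300,\quad\eta^*\approx0.3699.$$

Suppose first that only the link to the elbow motor is delayed, so that $d_1=d_3=0$ and $d_2=d_4$. By Corollary 1, the regime changes when the longest allowed delay is about 2.17 times the shortest. These delays belong to the model of [1], and so do all smaller ones. In that model, the arm is therefore not globally asymptotically stable for any positive delay bound.

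For a network with arbitrary delays, Corollary 2 applies with $n=3$, since $7\lambda\approx0.910>0.863=A+D+B$.

Finally, consider strictly periodic polling with cycle $T_c=T/2$. Let motor $i$ be updated a time $\ell_iT_c$ after the elbow is read, where $\ell_i\in[0,1]$ is fixed. The means of $d_3$ and $d_4$ are $(\frac12+\ell_1)T_c$ and $(\frac12+\ell_2)T_c$. Assumption 2 becomes $\ell_1<2\ell_2+\frac12$, which holds whenever the shoulder motor is served first.

TABLE I. RADIUS OF ATTRACTION OF THE BENCHMARK ARM AS $T\to0$

| Network | Radius |
|---|---|
| Arbitrary delays in $[0,T]$ | order $T^{-1/2}$ |
| The same, with elbow data delayed by a further $3T$ | at least $c/T$ |
| Periodic polling, shoulder motor served first | at least $c/T$ |
| Elbow motor link only, jitter ratio below $\eta^*$ | at least $c/T$ |
| Elbow motor link only, jitter ratio above $\eta^*$ | order $T^{-1/2}$ |

## V. CONCLUSION

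For the networked computed torque arm with $A>D$, the timing of the elbow data can change the radius of attraction from order $T^{-1/2}$ to at least order $T^{-1}$. A model that keeps only upper bounds on the delays loses this distinction, and an added constant delay secures the larger region.

The results are asymptotic, and we have not computed the constants $c$ and $T_0$. We have not treated equality at the threshold. When $\nu_3>0$, a gap remains between the conditions of Theorems 1 and 2.

## REFERENCES

[1] R. Delavar, B. Tavassoli and M. T. Hamidi Beheshti, "Improved stability analysis of nonlinear networked control systems over multiple communication links," arXiv:1503.00100, 2015.

[2] B. Tavassoli, "Stability of nonlinear networked control systems over multiple communication links with asynchronous sampling," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[3] W. P. M. H. Heemels, A. R. Teel, N. van de Wouw and D. Nešić, "Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance," *IEEE Trans. Automat. Control*, vol. 55, 2010.

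[4] D. Tolić and S. Hirche, "Stabilizing transmission intervals for nonlinear delayed networked control systems," arXiv:1604.04421, 2016.

[5] A. R. Teel, "Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem," *IEEE Trans. Automat. Control*, vol. 43, 1998.

[6] P. Khosla, "Choosing sampling rates for robot control," technical report, Carnegie Mellon University, 1987.

[7] K. G. Shin and X. Cui, "Computing time delay and its effects on real-time control systems," *IEEE Trans. Control Syst. Technol.*, vol. 3, 1995.

[8] A. Ailon and M. I. Gil', "Stability analysis of a rigid robot with output-based controller and time delay," *Systems Control Lett.*, vol. 40, 2000.

[9] "Stability in robots with delayed feedback: Analysis and practical observations," *Dyn. Contin. Discrete Impuls. Syst. Ser. B*, vol. 15, pp. 351–371, 2008.

[10] C. Abdallah, P. Dorato, J. Benitez-Read and R. Byrne, "Delayed positive feedback can stabilize oscillatory systems," *Proc. American Control Conf.*, 1993.

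[11] W. Clark and A. Bloch, "Delay effects on the discontinuous stabilization of the nonholonomic integrator and its generalizations," arXiv:2607.01386, 2026.

[12] R. Luck and A. Ray, "An observer-based compensator for distributed delays," *Automatica*, vol. 26, 1990.

[13] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.
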